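\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,lmodern,microtype,booktabs}
\usepackage{tikz,pgfplots,enumitem}
\pgfplotsset{compat=1.18}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Pos}[1]{[#1]_{+}}
\newcommand{\lo}{\underline{t}}
\setlist[enumerate]{label=(\roman*),nosep,topsep=3pt}
\title{\bfseries When Laboratories Understate Safety Warnings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}\noindent
An artificial intelligence (AI) laboratory that finds a hazard chooses how much of it to show. A fuller warning helps defenders but may reveal progress to a rival. We study this choice when evidence has finitely many severity levels, can be understated but not exaggerated, and is affiliated with progress, and when verification costs are sunk. Under a D1-type restriction on beliefs, equilibrium reports are unique, and among laboratories with the same evidence the more advanced say weakly less. Our main results are two welfare theorems. First, this understatement is efficient. Any institution that publishes at least as much severity, even one that observes the laboratory's private information and can commit, reveals at least as much about expected progress in the convex order. Second, if pursuit strictly increases with perceived progress, every institution can be matched on both counts, to any accuracy, by rewards and fees that depend only on published severity. When pursuit is smooth and convex, such a schedule attains the minimum accident risk exactly. When the rival instead has a known threshold above its prior, rewards have no effect on reports until some warning triggers certain pursuit. If pursuit then also outweighs mitigation, a fee that almost cancels the laboratory's benefit from publishing is almost optimal among all institutions.
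\end{abstract}

\section{Introduction}
Anthropic's April 2026 warning about Claude Mythos Preview, as \citet{ding} recounts it, put summaries of the model's capabilities on the public record and sent details of unpatched vulnerabilities through a narrower channel. Whatever the reasons for that division, it shows that a laboratory with a dangerous finding decides more than whether to speak. It can document ten exploits or a thousand, and it can demonstrate its worst result or a milder one. Each of these reports is true and verifiable.

How much will a laboratory show when a competitor is listening, and could a regulator do better? \citet{ding} identifies the central force for an all-or-nothing warning. Hazard evidence signals progress and invites pursuit, and the laboratories with the most to lose withhold most often. Once evidence comes in degrees, this force looks like a serious failure of voluntary reporting. The most advanced laboratories tend to hold the worst findings and also have the strongest reason to play them down. It seems that an auditor who saw every finding, knew every laboratory's progress, and could commit to a publication policy should be able to give defenders more while telling the rival less.

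We show that the auditor cannot. In our model a laboratory privately observes its progress and the greatest severity it can demonstrate. The two are affiliated, verification costs are sunk, and any milder report is available. The rival's pursuit may be any nondecreasing function of expected progress. With off-path beliefs restricted in the manner of Criterion D1, equilibrium reports are unique (Theorem~\ref{th:eq}). Now take any institution whose public warnings are at least as severe as the equilibrium ones, in the sense of first-order stochastic dominance. The rival's estimates of progress under that institution are a mean-preserving spread of its equilibrium estimates, and the spread is strict if defenders gain anything (Theorem~\ref{th:first}). This holds for every increasing schedule of private returns, however poorly it reflects the social value of warnings.

The reason is that self-interested understatement is well targeted. A severe warning is least revealing when it comes from the least advanced laboratories able to issue it, and those are the laboratories that volunteer. The advanced ones retreat to milder reports, where they are mixed with laggards who have nothing worse to show. Both movements pull the rival's estimates together.

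A converse also holds. If pursuit strictly increases with perceived progress, every institution can be matched in protection and in secrecy, to any accuracy, by posting a reward or fee for each severity level (Theorem~\ref{th:second}). If pursuit is smooth and convex in perceived progress, some schedule attains exactly the accident risk of the best fully informed regulator (Theorem~\ref{th:risk}). A regulator who knows the environment and can price published severity then gains nothing from audits or mandates.

The results are sharpest for the rival of \citet{ding}, who accelerates when its estimate passes a known threshold above the prior (Theorem~\ref{th:threshold}). Reports then have a closed form. As long as no issued warning triggers certain pursuit, \emph{the reward schedule has no effect on what any laboratory reports}. If, in addition, pursuit adds more risk than any warning removes, a publication fee that almost cancels the laboratory's private benefit is almost optimal among all institutions. Setting that fee requires no knowledge of the distribution of progress, the rival's threshold, or the commercial stakes.

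\section{Related literature}
The closest work is \citet{ding}, who builds on the proprietary-cost models of \citet{verrecchia} and \citet{wagenhofer}. We take from that paper the two audiences, the assumption that pursuit hurts advanced laboratories more, and the accident technology. It also originates the observation that the rival's indifference fixes the posterior after a warning, and the revealed-preference argument that we reuse in Proposition~\ref{prop:rp}. It has two progress types and one level of evidence, and it compares particular subsidies and channels. We add the choice of how much to show and compare equilibrium with every publication policy. We omit its private verification cost, so neither model contains the other.

A second literature asks when disclosure can substitute for commitment. \citet{glazer} and \citet{hart} show that the \emph{receiver} gains nothing from commitment in evidence games where messages have no direct payoff. \citet{ali} give conditions under which the payoffs of information design can be approximated by some equilibrium of a disclosure game, and \citet{whitmeyer} characterize when a mediator can use evidence to reach the commitment outcomes of \citet{kg}. Here published evidence is useful in itself, the receiver's information is the cost, and efficiency holds at the unique refined equilibrium. The trade-off resembles the one between information and privacy in \citet{strack}, who study a designer's choice of signal.

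The pooling of very high with very low types also has precedents. It is optimal under commitment in the stress tests of \citet{goldstein}, and \citet{kcw} develop a general theory of such negative assortative disclosure. The policy in Theorem~\ref{th:threshold} has this form, but here the informed party chooses it. In signaling games, related patterns arise from the receiver's additional information \citep{feltovich} or from double-crossing preferences \citep{chen}. Our sender's preferences are single-crossing, and the pattern comes from the evidence constraint. Finally, \citet{armstrong} show that information about capabilities can make an AI race more dangerous. Theorems~\ref{th:first} and~\ref{th:second} describe how little of that information public warnings need to release.

Three proof ideas are borrowed. The uniqueness argument adapts the one for gross substitutes \citep{abh}. The certificates of optimality are dual prices of the kind used by \citet{kolotilin} and \citet{dworczak}. Approximating efficient points by maximizers of strictly positive objectives follows \citet{abb}.

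\section{Environment}
Laboratory $A$ privately observes its progress $t\in[0,1]$ and its evidence $y\in\{0,1,\dots,n\}$. It issues a public report $e\in\{0,\dots,y\}$, where $e=0$ is silence and a higher $e$ is a more severe warning. The pair $(t,y)$ has density $f_y(t)$. Every evidence level has positive probability, and $\sum_y f_y(t)>0$ on $(0,1)$. Worse findings are more likely in more advanced projects:
\begin{equation}
 f_{y'}(t')f_y(t)\ \ge\ f_{y'}(t)f_y(t')\qquad\text{for } t<t',\ y<y'. \label{eq:aff}
\end{equation}
This affiliation condition allows evidence to be a noisy indicator of progress or a deterministic one. Let $\bar t=\E t$, and let $\lo_e$ be the lowest point in the support of $f_e$. By \eqref{eq:aff}, $\lo_0\le\dots\le\lo_n$, so $\lo_e$ is the lowest progress at which report $e$ is feasible. We write $\E[X;S]=\E[X\ind_S]$ and $\Pos{w}=\max\{0,w\}$. Statements about laboratories hold up to sets of probability zero.

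\paragraph{The competitor.} Laboratory $B$ observes the report and either keeps its planned pace ($a=0$) or pursues ($a=1$). Pursuit yields $t-c$, so progress is measured by $B$'s gain from accelerating, net of any hazard cost. The cost $c$ is privately known to $B$, is independent of $(t,y)$, and has an arbitrary distribution function $G$. At posterior mean $m$, the probability of pursuit satisfies
\begin{equation}
 x\in[G(m-),\,G(m)]. \label{eq:B}
\end{equation}
A strictly higher pursuit probability therefore requires a weakly higher posterior mean. The case of a known threshold $u$ corresponds to $G$ degenerate at $u$.

\paragraph{The reporting laboratory.} Laboratory $A$'s payoff is
\begin{equation}
 b_e-K(t)\,a,\qquad 0=b_0<b_1<\dots<b_n, \label{eq:A}
\end{equation}
where $K$ is continuous, positive, and strictly increasing. The \emph{schedule} $b$ combines $A$'s benefit from mitigation with any reward or fee. The cost of producing and verifying the evidence is sunk or reimbursed.

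An \emph{equilibrium} consists of a reporting strategy, posterior means $m_e$, and pursuit probabilities $x_e$. Reports are optimal, each pair $(m_e,x_e)$ satisfies \eqref{eq:B}, and $m_e$ follows Bayes' rule if $e$ is \emph{issued}, meaning sent with positive probability. If $e$ is not issued, we require $m_e=\lo_e$.

This restriction follows the logic of Criterion D1 \citep{chokreps}. A laboratory gains from an unissued report $e$ only if it draws pursuit below $\min_{j<e}\{x_j+(b_e-b_j)/K(t)\}$, and this condition is also sufficient when $y=e$. The bound strictly decreases in $t$, so the least advanced laboratory able to send $e$ gains for the widest range of responses. Without some such restriction, threatening beliefs can sustain silence, as in \citet{ding}. The assumptions of this section are maintained throughout.

\section{Equilibrium}
A \emph{cutoff rule} is a vector $\tau\in[0,1]^n$, with $\tau_0=1$, under which laboratory $(t,y)$ issues the largest $e\le y$ such that $t<\tau_e$. The cutoffs need not be ordered. Report $e$ is issued exactly when $\tau_e>\lo_e$. Let $m_e(\tau)$ be the mean progress of its senders in that case, and $\lo_e$ otherwise. Then
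\begin{equation}
 \lo_e\le m_e\le\max\{\tau_e,\lo_e\},\qquad\text{and } m_e<\tau_e \text{ if $e$ is issued.} \label{eq:range}
\end{equation}

\begin{theorem}[Understatement]\label{th:eq}
For every schedule $b$ an equilibrium exists, and all equilibria have the same reports and posterior means. Reports follow a cutoff rule, so for given evidence they are nonincreasing in progress. The posterior means satisfy $m_0\le\dots\le m_n$. A laboratory that could issue $e$ but chooses a milder report has $t>m_e$.
\end{theorem}

Appendix~\ref{app:eq} gives the proof. The last property explains uniqueness. A laboratory on the margin between two reports is more advanced than the average sender of either one. More pursuit after a report therefore drives away above-average senders, whichever way they go, and their departure makes that pursuit less attractive. A heightened fear of pursuit cannot confirm itself.

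\subsection{What defenders gain and what the rival learns}
An \emph{institution} observes $(t,y)$ and commits to a possibly random rule that selects a public warning $\hat e\le y$ and any additional message to $B$. Let $M$ be $B$'s posterior mean after seeing both. The definition imposes no incentive constraint on $A$, so it covers the outcomes of audits, mandates, intermediaries, and transfers to $A$. It does require that $B$ see the warning and choose its own action, and the institution does not learn $c$.

We describe an institution $I$ by its \emph{protection} and its \emph{leakage},
\[
 Q^I_e=\Pr(\hat e\ge e)\quad(1\le e\le n),\qquad
 \Lambda^I(z)=\E\Pos{M-z}\quad(0\le z\le1).
\]
Higher protection is first-order stochastic dominance in published severity. Because $\E M=\bar t$ always, higher leakage is a mean-preserving spread of $M$. The number $\Lambda^I(z)$ is also the payoff of a rival with cost $z$, so higher leakage benefits every type of rival. A star denotes the equilibrium.

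\begin{theorem}[Voluntary understatement is efficient]\label{th:first}
Fix any schedule $b$. If an institution has $Q^I_e\ge Q^*_e$ for every $e$, then $\Lambda^I(z)\ge\Lambda^*(z)$ for every $z$. The inequality is strict for some $z$ unless $Q^I=Q^*$.
\end{theorem}

\begin{proof}
Let $\tau$ be the equilibrium cutoff rule and $e^*$ the equilibrium report. For $z<m_0$, Jensen's inequality gives $\Lambda^I(z)\ge\bar t-z=\Lambda^*(z)$. For $z>m_n$, $\Lambda^*(z)=0$. So fix $e\ge1$ and $z\in[m_{e-1},m_e]$, where $\Lambda^*(z)=\E[t-z;\,e^*\ge e]$. For $j\ge e$ put
\[
 \theta_j=\max_{e\le i\le j}\max\{\tau_i,\lo_i\},\qquad
 w_j=\theta_j-z,\qquad \phi(j,t)=\theta_j-t,
\]
and for $j<e$ put $w_j=\phi(j,t)=0$. By \eqref{eq:range}, $\theta_e\ge m_e\ge z$, so $w$ is nondecreasing.

The report $e^*$ maximizes $\phi(j,t)$ over $j\le y$. This is immediate if $y<e$. Otherwise, note that every $i$ with $e^*<i\le y$ has $\max\{\tau_i,\lo_i\}<t$. If $e^*<e$, then $\theta_y<t$ and the maximum is zero. If $e^*\ge e$, then $\theta_{e^*}\ge\tau_{e^*}>t$, hence $\theta_y=\theta_{e^*}$ and the maximum is $\theta_{e^*}-t$.

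Since $B$ observes $\hat e$,
\begin{align*}
 \Lambda^I(z)\ \ge\ \E[M-z;\,\hat e\ge e]
 &=\E[t-z;\,\hat e\ge e]=\E w_{\hat e}-\E\phi(\hat e,t)\\
 &\ge\E w_{e^*}-\E\phi(e^*,t)=\Lambda^*(z),
\end{align*}
where the last inequality uses $Q^I\ge Q^*$ and the maximizing property of $e^*$.

For strictness, take the largest $e$ with $Q^I_e>Q^*_e$ and set $z=m_e$. If $e$ is issued in equilibrium, then $w_e-w_{e-1}=\tau_e-m_e>0$, so $\E w_{\hat e}>\E w_{e^*}$. If not, then $\theta_e=\lo_e$. The event $\hat e=e$ has positive probability by the choice of $e$, and on it $\phi(\hat e,t)<0\le\phi(e^*,t)$.
\end{proof}

The convex order is incomplete, so the theorem says more than that equilibrium is undominated. Among all institutions that provide at least its protection, equilibrium minimizes the expectation of \emph{every} convex function of the rival's estimate. Rewards and commercial stakes select a point on the frontier between protection and secrecy, and they never move the outcome off that frontier. The next result shows that rewards can approach every point on it.

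\begin{theorem}[Reward schedules match every institution]\label{th:second}
Suppose $G$ is strictly increasing on $[0,1]$. For every institution $I$ and every $\varepsilon>0$, there is a schedule $b$ whose equilibrium satisfies
\[
 Q^*_e\ge Q^I_e-\varepsilon\ \text{ for all } e,\qquad
 \Lambda^*(z)\le\Lambda^I(z)+\varepsilon\ \text{ for all } z.
\]
\end{theorem}

The proof, in Appendix~\ref{app:rewards}, has three parts. A planner who values severity and dislikes leakage can do no better than a cutoff rule under which more severe warnings signal more progress. Such a rule attaches more pursuit to more severe warnings, so suitable returns induce laboratories to follow it. Finally, a fixed point adjusts the planner's weights until no dimension of protection or secrecy falls noticeably short of $I$.

\section{Accident risk and optimal rewards}
Let the accident probability be
\begin{equation}
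 \pi^0(t,y)+d\,a-\sigma_e,\qquad d>0,\quad 0=\sigma_0<\sigma_1<\dots<\sigma_n, \label{eq:pi}
\end{equation}
with parameters that keep it in $[0,1]$. The baseline $\pi^0$ includes any confidential mitigation that does not depend on the public report. If $A$ loses $L>0$ in an accident, loses $J(t)\ge0$ commercially from pursuit, and receives a transfer $s_e$ with $s_0=0$, then
\[
 b_e=L\sigma_e+s_e,\qquad K(t)=J(t)+Ld.
\]
A negative $s_e$ is a publication fee. A regulator who knows $L$ can produce any schedule $b$. The safety guarantee of \citet{ding} carries over to this setting.

\begin{proposition}[Unrewarded warnings]\label{prop:rp}
Suppose $s=0$ and $G$ is continuous at $\bar t$. Relative to no reporting, equilibrium weakly lowers accident risk for every type $(t,y)$, and strictly lowers it for every type that warns.
\end{proposition}

\begin{proof}
Since $m_0\le\bar t$, we have $x_0\le G(\bar t)$, which is the pursuit probability without reporting. A laboratory that issues $e\ge1$ strictly prefers it to silence, so $L\sigma_e>K(t)\Pos{x_e-x_0}\ge Ld\Pos{x_e-x_0}$. Hence $dx_e-\sigma_e<dx_0$.
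\end{proof}

With the right transfers, voluntary reporting can reach the minimum risk.

\begin{theorem}[Exact risk minimization]\label{th:risk}
Suppose $G$ is convex and continuously differentiable on $[0,\bar z]$, where either
\begin{enumerate}
\item $\bar z=1$, or
\item $\bar z<1$, $G(\bar t)=0$, and $d\,G(\bar z)>\sigma_n$.
\end{enumerate}
Then there is a schedule $b$ under which every equilibrium minimizes the ex ante accident probability over all institutions.
\end{theorem}

The proof is in Appendix~\ref{app:rewards}. In case (ii), the rival stays at its planned pace without news, and convexity is needed only until the harm from pursuit exceeds the largest mitigation. Some condition on curvature is necessary. If $G$ is strictly concave, information lowers expected pursuit, and the best institution publishes $y$ and reveals $t$ exactly. No equilibrium does so.

\subsection{A rival with a known threshold}
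Now let $c=u$ with $\bar t<u<1$. Call level $e$ \emph{contested} if $\E[t\mid y\ge e]>u$, so that merely learning that $A$ can issue $e$ would provoke pursuit. Define
\begin{equation}
 \tau^u_e=\max\bigl\{\tau\in[0,1]:\ \E[t-u;\ y\ge e,\ t<\tau]\le0\bigr\},\qquad
 Q^u_e=\Pr(y\ge e,\ t<\tau^u_e). \label{eq:tau}
\end{equation}
This cutoff admits the laboratories able to issue $e$, from the least advanced upward, for as long as their average progress does not exceed $u$. It depends on neither $b$ nor $K$.

\begin{theorem}[Rewards change pursuit and leave reports fixed]\label{th:threshold}
Suppose $B$ has a known threshold $u\in(\bar t,1)$.
\begin{enumerate}
\item Suppose that $b_n\le K(u)$, or that some equilibrium has $x_e<1$ for every issued warning. Then $A$ reports at least $e$ if and only if $y\ge e$ and $t<\tau^u_e$. Every issued contested warning has $m_e=u$.
\item If $b_n\le K(u)$, there is an equilibrium in which the issued reports have
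\begin{equation}
 x_e=\sum_{\text{contested }j\le e}\frac{b_j-b_{j-1}}{K(\tau^u_j)},
 \qquad\text{so that}\qquad
 \Pr(a=1)=\sum_{\text{contested }j}Q^u_j\,\frac{b_j-b_{j-1}}{K(\tau^u_j)}. \label{eq:x}
\end{equation}
These probabilities are the same in all equilibria if no $\E[t\mid y\ge e]$ equals $u$ and the issued contested levels have distinct cutoffs.
\item If $\sigma_n\le d$, no institution lowers the accident probability, relative to no reporting, by more than
\[
 V=\sum_{e=1}^n(\sigma_e-\sigma_{e-1})\,Q^u_e .
\]
If $b_n\le K(u)$, every equilibrium lowers it by at least $V-d\,b_n/K(u)$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:eq} gives the proof. In the mixed equilibrium of \citet{ding}, a subsidy leaves the posterior unchanged but still brings in more warnings, because it covers verification costs. Once those costs are sunk, the invariance extends to every laboratory's report. Within the range of part (ii), a larger bonus for moving up to an issued contested level is offset exactly by additional pursuit.

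Part (iii) turns this into a policy. Suppose $\sigma_n\le d$, and charge the fee $s_e=-(1-\varepsilon)L\sigma_e$ with $0<\varepsilon\le1$. Then $b_n=\varepsilon L\sigma_n\le Ld\le K(u)$, and every equilibrium comes within $\varepsilon\sigma_n$ of the best institution. The regulator needs to know only $L\sigma_e$. Since only differences in transfers matter, the fee can take the form of a payment for a confidential filing that shrinks as more of the finding is made public.

\subsection{A numerical illustration}
Let $t$ be uniform, $y=\lfloor10t\rfloor$, $n=9$, and $u=.52$. Every warning level is contested, and \eqref{eq:tau} gives $\tau^u_e=1.04-e/10$ for $1\le e\le5$. Figure~\ref{fig:example} plots the reports. Laboratories below $.54$ show everything they have. Above that point reports decline as evidence worsens, and the most advanced six percent are silent. Forty percent of laboratories can demonstrate severity six or more, but none does. Each of the five issued warnings leads the rival to the same estimate, $.52$.

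\begin{figure}[htbp]\centering
\begin{tikzpicture}
\begin{axis}[width=119mm,height=5.4cm,axis lines=left,xmin=0,xmax=1.03,ymin=0,ymax=9.7,
 xlabel={Progress, $t$},ylabel={Severity},xtick={0,.2,.4,.6,.8,1},ytick={0,3,5,9},
 tick label style={font=\small},label style={font=\small},clip=false]
\addplot[gray,densely dashed,const plot] coordinates{(0,0)(.1,1)(.2,2)(.3,3)(.4,4)(.5,5)(.6,6)(.7,7)(.8,8)(.9,9)(1,9)};
\addplot[black,very thick,const plot] coordinates{(0,0)(.1,1)(.2,2)(.3,3)(.4,4)(.5,5)(.54,4)(.64,3)(.74,2)(.84,1)(.94,0)(1,0)};
\end{axis}
\end{tikzpicture}
\caption{Evidence held (dashed) and severity reported (solid). The solid line is the same for every schedule with $b_9\le K(u)$.}\label{fig:example}
\end{figure}

Set $\sigma_e=.004e$, $d=.04$, $L=25$, and $J(t)=2t$, so that $K(u)=2.04$. No institution can lower risk by more than $V=.88$ percentage points. Table~\ref{tab:example} shows that the fee comes close to this bound. The bounty doubles pursuit without changing a report, and compulsory full disclosure is worse than no reporting.

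\begin{table}[htbp]\centering
\caption{Reporting, pursuit, and risk under four policies}\label{tab:example}
\begin{tabular}{@{}lrrr@{}}
\toprule
 & Mean severity & Pursuit & Change in risk\\ \midrule
Publication fee, $s_e=-.09e$ & 2.2 & 0.83\% & $-.847$\\
No transfers & 2.2 & 8.32\% & $-.547$\\
Severity bounty, $s_e=.10e$ & 2.2 & 16.65\% & $-.214$\\
Compulsory publication of $y$ & 4.5 & 50.00\% & $+.200$\\ \bottomrule
\end{tabular}

\smallskip
{\small\textit{Notes.} Changes in risk are in percentage points, relative to no reporting.}
\end{table}

\section{Implications for evidence and interpretation}
First, a mild public record need not indicate mild hazards. Under Theorem~\ref{th:threshold}(i), no laboratory publishes a finding that would by itself prove progress beyond the rival's threshold. If evidence is a nondecreasing function of progress, the reported severity is the minimum of that function and a nonincreasing cap. Ranking laboratories by their published findings can then put the most dangerous near the bottom.

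Second, an audit that uncovers extensive understatement does not establish that a more discreet way to publish the missing findings exists. By Theorem~\ref{th:first}, adding them to the public record must tell the rival more. Doing so may be worthwhile, and under the conditions of Theorem~\ref{th:risk} a change in rewards is enough to obtain the best outcome.

Third, paying for verification differs from paying for public severity. The former can increase the supply of evidence, as \citet{ding} shows. The latter may change nothing that defenders see, so a bounty with no measured effect on reports can still have raised risk.

These conclusions rest on a single ordered scale of evidence and on a single index that governs both the rival's gain and the sender's loss. Privately known publication costs or accident stakes would make laboratories sort on something other than progress. Our welfare theorems do not cover that case.

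\section{Conclusion}
When a warning can be understated, advanced laboratories hide among those with less to report. In our model this behavior delivers its level of protection with the least possible leakage of progress. If pursuit strictly increases with perceived progress, prices on published severity approximate every other efficient outcome as well. The policy question then becomes how to set those prices. Against a rival with a known threshold whose pursuit outweighs mitigation, the answer is to make the net return to publication small.

\appendix
\section{Equilibrium proofs}\label{app:eq}

\begin{lemma}\label{lem:cutoff}
The means $m_e(\tau)$ are continuous in $\tau$. If $\tau_{e+1}\ge\tau_e$, then $m_{e+1}(\tau)\ge m_e(\tau)$.
\end{lemma}

\begin{proof}
Where $\tau_e>\lo_e$, $m_e$ is a ratio of continuous integrals with a positive denominator. Elsewhere, continuity follows from \eqref{eq:range}.

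Let $\mu_j(v)=\E[t\mid y=j,\ t<v]$ for $v>\lo_j$, and $\mu_j(v)=\lo_j$ otherwise. This is nondecreasing in $v$. It is nondecreasing in $j$ because the $\lo_j$ are ordered and the likelihood ratio order in \eqref{eq:aff} survives truncation. For each $y\ge j$, the senders of $j$ with evidence $y$ form a possibly empty interval of progress with upper end $\tau_j$. If they have positive probability, their mean is at least $\mu_y(\tau_j)\ge\mu_j(\tau_j)$. Thus $m_j\ge\mu_j(\tau_j)$, which also holds when $j$ is not issued. If $\tau_{e+1}\ge\tau_e$, no laboratory with $y>e$ issues $e$, and so
$m_e=\mu_e(\tau_e)\le\mu_{e+1}(\tau_{e+1})\le m_{e+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:eq}]
\emph{Step 1. Best responses.} Fix $x\in[0,1]^{n+1}$. Two reports tie at no more than one value of $t$, so almost every laboratory has a unique optimal report. For $e\ge1$ let
\[
 \kappa_e=\min_{j<e}\frac{b_e-b_j}{\Pos{x_e-x_j}}\in(0,\infty].
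\]
Report $e$ beats all milder reports if $K(t)<\kappa_e$, and it loses to one of them if $K(t)>\kappa_e$. Define $\tau_e(x)$ by clipping $\kappa_e$ to $[K(0),K(1)]$ and applying $K^{-1}$. This is continuous in $x$. The optimal report beats all milder ones, and no more severe feasible report does so. Hence the best response is the cutoff rule $\tau(x)$.

\emph{Step 2. Existence.} Map $x$ to the set of vectors that satisfy \eqref{eq:B} at the means $m_e(\tau(x))$. By Lemma~\ref{lem:cutoff}, this correspondence has a closed graph and nonempty convex values. Kakutani's theorem gives an equilibrium.

\emph{Step 3. Ordering.} In any equilibrium, $x_{e+1}>x_e$ implies $m_{e+1}\ge m_e$ by \eqref{eq:B}. If instead $x_{e+1}\le x_e$, report $e+1$ beats $e$ at every $t$. Then $\tau_{e+1}\ge\tau_e$, and Lemma~\ref{lem:cutoff} again gives $m_{e+1}\ge m_e$. A laboratory that could issue $e$ but reports less has $t>\max\{\tau_e,\lo_e\}\ge m_e$.

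\emph{Step 4. Uniqueness.} Take two equilibria, $(m,x)$ and $(m',x')$, and let $\Delta_e=x'_e-x_e$. Say that there is a \emph{move} from $e$ to $j\ne e$ if a positive mass of laboratories issues $e$ in the first and $j$ in the second. Adding their two strict optimality conditions gives $\Delta_e>\Delta_j$. If a move exists, then $\Delta_e>0$ or $\Delta_j<0$. After exchanging the equilibria if necessary, some move has an origin with $\Delta_e>0$.

Among the origins of moves, choose $e$ with the largest $\Delta_e$. No move ends at $e$, so its senders in the second equilibrium are a subset of its senders in the first. Also $m'_e\ge m_e$, because $x'_e>x_e$. Now apply Step 3 to the laboratories that leave $e$. One that moves to $j>e$ passed over $j$ in the first equilibrium, so $t>m_j\ge m_e$. One that moves to $j<e$ passes over $e$ in the second, so $t>m'_e\ge m_e$. The new group of senders is therefore the old group with a positive mass of above-average members removed. It still has positive mass, and its mean is strictly below $m_e$. This contradicts $m'_e\ge m_e$. Hence the reports coincide, and so do the means.
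\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:threshold}]
Write $\tau_e=\tau^u_e$ and $S_e=\{y\ge e,\ t<\tau_e\}$, with $S_{n+1}$ empty. Let $k$ be the largest level with $\lo_k<u$. For $e>k$, the level is contested, $\tau_e=\lo_e$, and $S_e$ is null. For $e\le k$ we have $\tau_e>u$. In all cases $\tau_e=1$ if $e$ is uncontested, and
\begin{equation}
 \E[t-u;\,S_e]=\min\{0,\ \E[t-u;\,y\ge e]\}. \label{eq:balance}
\end{equation}
By \eqref{eq:aff}, $\E[t\mid y\ge e,\ t<v]$ is nondecreasing in $e$ wherever it is defined. Thus the contested levels form an upper set, and $1=\tau_0\ge\dots\ge\tau_k$.

\emph{Step 1. Equilibrium when $b_n\le K(u)$.} Define $x_e$ by \eqref{eq:x} for $e\le k$, so that $x_e\le b_n/K(u)\le1$, and let $x_e=1$ for $e>k$. A laboratory able to issue $e>k$ has $t>u$ and strictly prefers silence to $e$. For $1\le e\le k$, the gain from moving from $e-1$ to $e$ is positive if $e$ is uncontested. Otherwise it equals $(b_e-b_{e-1})(1-K(t)/K(\tau_e))$. Because the cutoffs are nonincreasing, $A$ reports at least $e$ exactly on $S_e$.

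The senders of $e\le k$ form the set $S_e\setminus S_{e+1}$, which has positive mass. If $e$ is contested, \eqref{eq:balance} gives $m_e=u$, so $x_e$ is a best response. If $e$ and $e+1$ are both uncontested, the set is $\{y=e\}$ and $m_e\le\E[t\mid y\ge e]\le u$. For the last uncontested level, \eqref{eq:balance} shows that $m_e-u$ has the sign of $\E[t-u;\,y\ge e]\le0$. So $x_e=0$ is a best response at every uncontested level. For $e>k$, $m_e=\lo_e\ge u$ supports $x_e=1$. This is an equilibrium, and Theorem~\ref{th:eq} gives (i) when $b_n\le K(u)$.

\emph{Step 2. Other schedules.} Take any equilibrium with $x_e<1$ for every issued warning. Since $m_0\le\bar t<u$, we have $x_0=0$. No level $e>k$ is issued, as it would have $m_e>u$. Every level $e\le k$ is issued, since otherwise $m_e=\lo_e<u$ and $x_e=0$, and laboratories with $y=e$ would choose it. Multiply $b$ and $x_0,\dots,x_k$ by a factor in $(0,1)$ small enough that the new $b_n$ is at most $K(u)$, and set $x_e=1$ for $e>k$. The same reports remain optimal and \eqref{eq:B} still holds. By Step 1 they are the reports in (i).

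\emph{Step 3. Pursuit.} Step 1 proves the first claim of (ii). Under the additional conditions, uncontested levels have $m_e<u$ and hence $x_e=0$. For contested $e\le k$, laboratories with $y\ge e$ issue $e$ just below $\tau_e$ and $e-1$ just above it. Both groups have positive mass, because \eqref{eq:aff} and the positive marginal density make $\sum_{y\ge e}f_y$ positive on $(\lo_e,1)$. By continuity, $K(\tau_e)(x_e-x_{e-1})=b_e-b_{e-1}$, which gives \eqref{eq:x}.

\emph{Step 4. Risk.} Without reporting there is no pursuit. Fix an institution and let $N_e=\{\hat e\ge e,\ a=0\}$. Since $\sigma_n\le d$, its reduction in risk is
\[
 \E[\sigma_{\hat e}-da]\ \le\ \E[\sigma_{\hat e};\,a=0]=\sum_{e=1}^n(\sigma_e-\sigma_{e-1})\Pr(N_e).
\]
We have $N_e\subseteq\{y\ge e\}$, and $B$'s optimality gives $\E[t-u;\,N_e]\le0$. It follows that $\Pr(N_e)\le Q^u_e$. For uncontested $e$ this is immediate, and for $e>k$ the set $N_e$ must be null. For contested $e\le k$,
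\[
 (\tau_e-u)\Pr(N_e)\le\E[\tau_e-t;\,N_e]\le\E[\tau_e-t;\,S_e]=(\tau_e-u)\,Q^u_e .
\]
This proves the upper bound. If $b_n\le K(u)$, expected mitigation in every equilibrium is $V$ by (i). An issued report with $x_e>0$ has a sender with $t\ge u$ who prefers it to silence, and silence draws no pursuit. So $x_e\le b_n/K(u)$, which proves the lower bound.
\end{proof}

\section{Constructing reward schedules}\label{app:rewards}
We first solve a planner's problem whose weights may depend on the rule being chosen.

\begin{lemma}\label{lem:planner}
To each $\tau\in[0,1]^n$ attach numbers $w_0<\dots<w_n$ and a convex, continuously differentiable function $R$ on $[0,1]$, with $w_e$, $R(m)$, and $R'(m)$ continuous in $(\tau,m)$. Write $m_e=m_e(\tau)$ and
\[
 \ell_e(t)=w_e-R(m_e)-R'(m_e)(t-m_e).
\]
There is a rule $\tau\in(0,1]^n$, with report $e^\tau$, such that for its own $w$ and $R$:
\begin{enumerate}
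\item $m_0\le\dots\le m_n$;
\item $e^\tau$ maximizes $\ell_j(t)$ over $j\le y$;
\item if $R'(m_e)=R'(m_{e-1})$ and $\tau_e<1$, then $\tau_e>\tau_{e-1}$;
\item every institution has $\E[w_{\hat e}-R(M)]\le\E[w_{e^\tau}-R(m_{e^\tau})]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Convexity gives $\ell_e(v)\ge w_e-R(v)$ for all $v$. Hence, for $j<e$,
\begin{equation}
 \ell_e(m_j)-\ell_j(m_j)\ge w_e-w_j>0. \label{eq:gap}
\end{equation}
Define
\[
 T_e(\tau)=\min\left\{1,\ \min_{j<e}\left(m_j+\frac{\ell_e(m_j)-\ell_j(m_j)}{\Pos{R'(m_e)-R'(m_j)}}\right)\right\},
\]
where division by zero gives $+\infty$. The finite inner terms are the points at which $\ell_e$ crosses an earlier line from above. By \eqref{eq:gap} and Lemma~\ref{lem:cutoff}, $T$ is continuous with values in $(0,1]^n$. Let $\tau$ be a fixed point, which exists by Brouwer's theorem.

We prove (i) by induction. Suppose $m_0\le\dots\le m_e$. For $j<e$, the difference $\ell_e-\ell_j$ is then strictly decreasing or, by \eqref{eq:gap}, a positive constant. So for $e\ge1$,
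\begin{equation}
 \ell_e(t)>\max_{j<e}\ell_j(t)\ \text{ if } t<\tau_e,\qquad
 \ell_e(t)<\max_{j<e}\ell_j(t)\ \text{ if } \tau_e<t\le1. \label{eq:cross}
\end{equation}
Suppose that $m_{e+1}<m_e$. Then $m_e>\lo_{e+1}\ge\lo_e$, so $e$ is issued and $m_e<\tau_e$. The difference $\ell_{e+1}-\ell_e$ is nondecreasing, and it is positive at $m_e$ by \eqref{eq:gap}. Thus $\ell_{e+1}(\tau_e)>\ell_e(\tau_e)\ge\ell_j(\tau_e)$ for all $j\le e$. Every crossing point in the definition of $T_{e+1}$ therefore exceeds $\tau_e$, and $\tau_{e+1}\ge\tau_e$. Lemma~\ref{lem:cutoff} now gives $m_{e+1}\ge m_e$, a contradiction. This proves (i).

It follows that \eqref{eq:cross} holds for every $e\ge1$, which gives (ii) as in Step 1 of the proof of Theorem~\ref{th:eq}. In (iii), $\ell_e-\ell_{e-1}$ is a positive constant, so $\ell_e$ strictly exceeds every earlier line at $\tau_{e-1}$. If $\tau_e<1$, then $\tau_e$ is a crossing point and must exceed $\tau_{e-1}$. Finally, each $\ell_e$ is affine and $B$ observes $\hat e$, so
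\[
 \E[w_{\hat e}-R(M)]\le\E\ell_{\hat e}(M)=\E\ell_{\hat e}(t)\le\E\ell_{e^\tau}(t)=\E[w_{e^\tau}-R(m_{e^\tau})].\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:implement}
Let $\tau\in(0,1]^n$ and $x_0\le\dots\le x_n$. Suppose that $\tau_e>\tau_{e-1}$ whenever $x_e=x_{e-1}$ and $\tau_e<1$. Then some schedule $0=b_0<\dots<b_n$ makes the cutoff rule $\tau$ the best response to $x$.
\end{lemma}

\begin{proof}
Define recursively
\[
 b_e=K(\tau_e)x_e+\max_{j<e}\{b_j-K(\tau_e)x_j\}+\ind_{\{\tau_e=1\}} .
\]
We show by induction that $b_e>b_{e-1}$, that $\kappa_e=K(\tau_e)$ if $\tau_e<1$, and that $\kappa_e>K(1)$ if $\tau_e=1$. We have
\[
 b_e-b_{e-1}\ \ge\ K(\tau_e)(x_e-x_{e-1})\ \ge\ 0 .
\]
The first inequality is strict if $\tau_e=1$. It is also strict if $\tau_e>\tau_{e-1}$, because by induction report $e-1$ then loses to a milder report at $t=\tau_e$. In the remaining case the second inequality is strict by hypothesis.

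If $\tau_e<1$, report $e$ ties at $t=\tau_e$ with the best milder report $j$. Since $b_j<b_e$, we have $x_j<x_e$, so $\kappa_e=K(\tau_e)$. If $\tau_e=1$, report $e$ strictly beats every milder report at $t=1$, so $\kappa_e>K(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:second}]
Assume $\varepsilon<1$ and put $\eta=\varepsilon^2/(n+1)$. Let $Q^\tau$ and $\Lambda^\tau$ be the protection and leakage of rule $\tau$ when $B$ sees only the report. Its shortfalls relative to $I$ are
\[
 g_e=Q^I_e-Q^\tau_e,\qquad h(z)=\Lambda^\tau(z)-\Lambda^I(z).
\]
These are continuous in $(\tau,z)$ by Lemma~\ref{lem:cutoff}. Apply Lemma~\ref{lem:planner} with
\[
 w_e=\sum_{j=1}^e\exp(g_j/\eta),\qquad R(m)=\int_0^1\exp(h(z)/\eta)\,\Pos{m-z}\,dz .
\]
At the resulting rule, part (iv) applied to $I$ reads
\[
 \sum_{e=1}^n g_e\exp(g_e/\eta)+\int_0^1h(z)\exp(h(z)/\eta)\,dz\ \le\ 0 .
\]
Every real $v$ satisfies $v\exp(v/\eta)\ge\Pos{v}-\eta$. Therefore
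\[
 \sum_{e=1}^n\Pos{g_e}+\int_0^1\Pos{h(z)}\,dz\ \le\ (n+1)\eta=\varepsilon^2 .
\]
In particular, each $g_e\le\varepsilon$. The function $h$ vanishes at $0$ and $1$, and it is $1$-Lipschitz because both leakage functions have slopes in $[-1,0]$. If it exceeded $\varepsilon$ anywhere, the integral would exceed $\varepsilon^2$. So $h\le\varepsilon$.

Set $x_e=G(m_e)$. These probabilities are nondecreasing by Lemma~\ref{lem:planner}(i). Since $G$ is strictly increasing, $x_e=x_{e-1}$ implies $m_e=m_{e-1}$, so Lemma~\ref{lem:planner}(iii) supplies the hypothesis of Lemma~\ref{lem:implement}. Under the resulting schedule, $(\tau,m,x)$ is an equilibrium. By Theorem~\ref{th:eq}, every equilibrium has the same protection and leakage.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:risk}]
Apply Lemma~\ref{lem:planner} with $w=\sigma$ and with $R(m)=d\,G(m)$ on $[0,\bar z]$, continued along its tangent beyond $\bar z$. Set $x_e=G(m_e)$. If $m_e\le\bar z$ and $x_e=x_{e-1}$, then either $m_e=m_{e-1}$ or $R$ is constant between the two means. In both cases $R'(m_e)=R'(m_{e-1})$. So the hypothesis of Lemma~\ref{lem:implement} holds for the levels with $m_e\le\bar z$.

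\emph{Case (i).} Any institution has $M>0$ almost surely, so its accident probability is $\E\pi^0-\E[\sigma_{\hat e}-R(M)]$. The rule $\tau$ minimizes this by Lemma~\ref{lem:planner}(iv), and Lemma~\ref{lem:implement} implements it.

\emph{Case (ii).} Here $m_0\le\bar t$ and $R$ vanishes on $[0,\bar t]$, so $\ell_0\equiv0$. Consider any institution, and condition on what $B$ observes. If $M\le\bar z$, mitigation net of pursuit risk is $\sigma_{\hat e}-R(M)\le\ell_{\hat e}(M)$. If $M>\bar z$, it is at most $\sigma_n-d\,G(\bar z)<0$. By Jensen's inequality and Lemma~\ref{lem:planner}(ii),
\[
 \E[\sigma_{\hat e}-da]\le\E\Pos{\ell_{\hat e}(M)}\le\E\Pos{\ell_{\hat e}(t)}
 \le\E\ell_{e^\tau}(t)=\E[\sigma_{e^\tau}-R(m_{e^\tau})].
\]
Averaging $\ell_e(t)\ge\ell_0(t)=0$ over the senders of an issued report $e$ gives $R(m_e)\le\sigma_e<R(\bar z)$. So $m_e<\bar z$, where $R$ is the true pursuit risk, and the rule attains the bound.

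Let $k$ be the last level with $m_k<\bar z$. The rule issues no higher level. Use Lemma~\ref{lem:implement} to choose $b_0,\dots,b_k$. Convexity and $G(\bar z)>G(\bar t)$ give $x_k<G(\bar z)$, while $x_e\ge G(\bar z)$ for $e>k$. If $k<n$, choose
\[
 b_k<b_{k+1}<\dots<b_n<b_k+K(0)\bigl(G(\bar z)-x_k\bigr).
\]
Every laboratory then prefers $k$ to any higher report, so the rule is an equilibrium.

In both cases, Theorem~\ref{th:eq} fixes the reports and means in every equilibrium. Since $G$ is continuous at the mean of each issued report, it also fixes accident risk.
\end{proof}

\end{document}
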